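# Randomized Search with Linearly Bounded Lies: Comparisons Are Polynomially Weaker than Arbitrary Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for an unknown index $N$ when an adaptive adversary may falsify a fraction $(1-\varepsilon)/2$ of every prefix of the answers, and the algorithm may fail with probability $Q$. Under independent errors of the same rate, the search takes $\Theta(\varepsilon^{-2}\log N)$ queries for fixed $Q>0$, whether the queries are binary comparisons, ternary comparisons or arbitrary yes/no questions. We show that this equivalence fails against the adversary.

For every fixed $Q<1/2$, randomized search among $n\ge\max\{2,\varepsilon^{-3}\}$ indices takes $\Theta(\varepsilon^{-3}\log n)$ binary comparisons. Thus even a failure probability of $0.49$ saves only a constant factor over deterministic search. With arbitrary yes/no questions and fixed $Q>0$, in contrast, $O(\varepsilon^{-2}\log^3(2/\varepsilon)\log n)$ queries suffice, which is optimal up to the factor $\log^3(2/\varepsilon)$. This algorithm is obtained through the minimax theorem, and we bound only its query complexity. Its cost is polynomial in $1/Q$, and we prove that a factor of $1/(Q+\varepsilon)$ is unavoidable. Both upper bounds extend to unbounded search, with $\log(N+1)$ in place of $\log n$.

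**Keywords and phrases** Fault-tolerant search, unbounded search, Rényi–Ulam game, randomized query complexity

## 1 Introduction

In the *predecessor problem*, a key has to be located in a sorted sequence. Equivalently, we must identify a positive integer $N$, the *target index*, by querying an oracle. A *comparison* asks whether $N>i$. A *subset query* asks whether $N\in S$, for an arbitrary set $S$. We ask how much is lost by using only comparisons when the oracle is unreliable.

**The Unbounded Setting.** In bounded search, we know that $N\in[n]=\{1,\dots,n\}$. In unbounded search, introduced by Bentley and Yao [4], no bound is given, and the cost is a function of $N$.

**The Noisy Setting.** Suppose each answer is wrong independently with constant probability $r<1/2$. Gan, Wirth and Zhang [14] showed that comparisons solve unbounded search with leading term $\log N/(1-H(r))$, where $H$ is the binary entropy. This is the information-theoretic rate, so subset queries cannot improve it. A central step in their work replaces a ternary oracle, which can also answer "equal", by a binary one at no cost in the leading term.

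**The Linearly Bounded Setting.** The earliest work on unbounded search with a constant rate of errors [1, 17] used a model that keeps the error rate and drops independence. That model is our subject.

▶ **Definition 1.** *Let $0<\varepsilon\le1$ be known, and put $r=(1-\varepsilon)/2$. An oracle is **legal** if, for every $t$, at most $rt$ of its first $t$ answers are wrong. It knows $N$ and the algorithm, and it sees each query before answering. It does not see the algorithm's coins. An algorithm has **failure probability** $Q$ if, for every target and every legal oracle, it returns the target with probability at least $1-Q$.*

These errors are also called *prefix-bounded*. Let $T_{\rm cmp}(n,\varepsilon,Q)$ be the least worst-case number of comparisons made by a randomized algorithm for $[n]$ with failure probability $Q$. Define $T_{\rm sub}(n,\varepsilon,Q)$ likewise for subset queries. Throughout, $\log$ has base 2, and $c,C$ are positive absolute constants. Note that $1-H(r)=\Theta(\varepsilon^2)$.

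### 1.1 Our contributions

#### Bounded search

Our first result determines the randomized complexity of comparison search.

▶ **Theorem 2.** *For each $0\le Q<1/2$ there is $c_Q>0$ such that, for all $0<\varepsilon\le1$ and $n\ge\max\{2,\varepsilon^{-3}\}$,*
$$c_Q\,\varepsilon^{-3}\log n\ \le\ T_{\rm cmp}(n,\varepsilon,Q)\ \le\ C\,\varepsilon^{-3}\log n .$$
*The upper bound is attained by a deterministic algorithm that never fails.*

The main content is the lower bound. Against a deterministic algorithm, an adversary only has to keep two indices possible, and it can name the target afterwards. Here it must commit to a target at the start, stay legal for that target, and still reduce the algorithm to almost a coin toss.

Our second result shows that subset queries escape this bound.

▶ **Theorem 3.** *For all $0<\varepsilon\le1$, $0<Q<1/2$ and $n\ge2$,*
$$T_{\rm sub}(n,\varepsilon,Q)\ \le\ C\,Q^{-4}\,\varepsilon^{-2}\log^3\!\Big(\frac{2}{\varepsilon Q}\Big)\log n .$$

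The exponent of $\varepsilon$ is optimal, and some polynomial dependence on $1/Q$ is necessary for $Q\ge\varepsilon$.

▶ **Theorem 4.** *For all $0<\varepsilon\le1$, $0\le Q<1/2$ and $n\ge\max\{2,\varepsilon^{-3}\}$,*
$$T_{\rm sub}(n,\varepsilon,Q)\ \ge\ \frac{c\,\log n}{\varepsilon^{2}\,(Q+\varepsilon)} .$$

#### Unbounded search

▶ **Theorem 5.** *Let $0<\varepsilon\le1$. Unbounded search can be solved deterministically with $O(\varepsilon^{-3}\log(N+1))$ comparisons. For $0<Q<1/2$, it can be solved with failure probability $Q$ using*
$$O\Big(Q^{-4}\varepsilon^{-2}\log^3\!\Big(\frac2{\varepsilon Q}\Big)\log(N+1)\Big)$$
*subset queries. Both bounds hold on every execution against a legal oracle.*

An unbounded algorithm also solves the problem on $[n]$. Hence Theorems 2 and 4 bound from below its largest cost over targets $N\le n$.

### 1.2 Consequences

Fix $0<Q<1/2$, and let $n\ge\max\{2,\varepsilon^{-3}\}$.

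- Comparisons are more expensive than subset queries by a factor of $\Omega(\varepsilon^{-1}/\log^3(2/\varepsilon))$, and by at most $O(\varepsilon^{-1})$.
- Ternary comparisons need only $O(\varepsilon^{-2}\log n)$ queries in this model [9]. So the lossless passage from ternary to binary comparisons in [14] has no adversarial counterpart, even for randomized algorithms.
- The lower bound of Theorem 2 also holds for expected cost. Stopping an algorithm at $1/\eta$ times its worst expected cost adds at most $\eta$ to its failure probability, and we may take $\eta=(1/2-Q)/2$.

## 2 Related Work

Comparisons match subset queries, up to lower-order terms, in several error models. Rivest et al. [18] proved this for a fixed number of lies, and Dagan et al. [7] extended it to arbitrary priors. For independent errors, Feige et al. [13] found the order of magnitude, and the leading constant is treated in [3, 8, 14].

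For linearly bounded lies, Pelc [17] showed that search is possible for every $r<1/2$. For each fixed $r$, Aslam and Dhagat [1] and Spencer and Winkler [19] achieved $O(\log n)$ subset queries. Borgstrom and Kosaraju [6] achieved $O(\log n)$ comparisons.

The closest work is by Dereniowski et al. [9, Appendix D]. They prune the domain to $O(1/\varepsilon)$ candidates with $O(\varepsilon^{-2}\log n)$ comparisons, and they finish the search within $O(\varepsilon^{-4}\log n)$ comparisons. Gupta and Zhang [15] study how short a list of candidates can be made when only the total number of lies is bounded. These works concern deterministic algorithms.

**Table 1** Query complexity at error rate $(1-\varepsilon)/2$, for fixed $0<Q<1/2$ and large $n$.

| Errors | Queries | Complexity | Source |
|---|---|---|---|
| Independent | Binary comparisons | $\Theta(\varepsilon^{-2}\log n)$ | [13, 14] |
| Linearly bounded | Ternary comparisons | $O(\varepsilon^{-2}\log n)$ | [9] |
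| Linearly bounded | Binary comparisons | $O(\varepsilon^{-4}\log n)$ | [9] |
| Linearly bounded | Binary comparisons | $\Theta(\varepsilon^{-3}\log n)$ | Theorem 2 |
| Linearly bounded | Subsets | $\varepsilon^{-2}\log n$, up to $O(\log^3(2/\varepsilon))$ | Theorems 3, 4 |

Our proofs borrow several ideas. Tracking a lie allowance for each index is the chip game of [1, 19], and answering with a majority goes back to Berlekamp [5]. Setting candidates aside for a second stage appears in [12, 14]. Capped exponential weights come from boosting [10]. Combining large weights into small signed sums is familiar from number partitioning [16]. Our adversary releases information through the splitting lemma of Aumann and Maschler [2], in the form of a Doob transform.

## 3 Bounded Search with Linearly Bounded Lies

Give each index $i$ a *slack* $s_i$, initially 0. An answer consistent with $N=i$ adds $1-\varepsilon$ to $s_i$. Any other answer subtracts $1+\varepsilon$. After $t$ answers, of which $\ell$ contradict $i$, we have $s_i=2(rt-\ell)$. An index is *live* until its slack first becomes negative, at which point it *dies*. An oracle is legal exactly when it keeps the target live.

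For use in Section 4, this section allows all $n\ge2$ indices to start with a common slack $\sigma$, where $0\le\sigma\le\log n$.

### 3.1 Preliminary: Deterministic Comparison Search

Algorithm **Sticky** takes a finite set $A$ of live indices. It splits them into a left part and a right part whose sizes differ by at most one. It repeats the comparison separating the parts until some member dies. It then splits the survivors again, and if their number is odd, it makes the part favoured by the last answer the larger one. It stops when one member remains.

▶ **Lemma 6.** *On any sequence of answers, **Sticky** makes at most $B/\varepsilon$ queries, where $B$ is the initial value of $\sum_{i\in A}(s_i+2)$.*

**Proof.** Let $k$ be the number of survivors. Let $P$ be the sum of $s_i+2$ over the survivors, minus the least slack in each part of maximum size. So one slack is subtracted if $k$ is odd, and two if $k$ is even. Initially $P\le B$.

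Each part has $\lceil k/2\rceil-1$ slacks that are not cancelled. Hence, for $k\ge3$, an answer lowers this expression by at least $2\varepsilon$, before any dead members are removed.

Suppose members die, say on the left. Their terms $s_i+2$ are nonnegative, and the old left minimum is negative. The new right part has maximum size and is contained in the old right part, so its minimum is at least the old right minimum. Therefore removing the dead and splitting again does not increase $P$.

Two survivors of total slack $S$ take at most $S/(2\varepsilon)+1$ queries, since each query lowers $S$ by $2\varepsilon$. This settles $|A|\le2$.

Otherwise, let $P^*$ be the potential just before the last query with $k\ge3$. A part of maximum size then has at least two members, so $P^*\ge6+\frac12\sum s_i$. If two members survive that query, their total slack is at most $2P^*-10$. The number of queries is thus at most
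$$1+\frac{B-P^*}{2\varepsilon}+\frac{P^*-5}{\varepsilon}+1\le\frac B\varepsilon .\qquad◀$$

▶ **Lemma 7.** *A deterministic algorithm finds the target with $O(\varepsilon^{-3}\log n)$ comparisons.*

**Proof.** Let $g(u)=\min\{1,e^{\varepsilon u}\}$ and $G(u)=\int_{-\infty}^u g$. Write
$$G(u\pm1-\varepsilon/2)=U(u)\pm W(u),$$
so that $0\le W\le1$. For $y\ge0$ we have $g(u+y)\le e^{\varepsilon y}g(u)$ and $g(u-y)\ge e^{-\varepsilon y}g(u)$. Integrating gives
$$U(u)-G(u)\le\frac{g(u)}{\varepsilon}\big(e^{-\varepsilon^2/2}\cosh\varepsilon-1\big)\le0 .$$

Start with $h=h_0=\sigma+2+\varepsilon^{-1}\ln n$, and lower $h$ by $\varepsilon/2$ with each query. Let $F=\sum_{i\text{ live}}G(s_i+2-h)$, which is initially $1/\varepsilon$.

Since the weights $W(s_i+2-h)$ are at most 1, some comparison splits them with imbalance at most 1. Ask that comparison. Whatever the answer, $F$ grows by at most 1.

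After $t_1=\lceil2h_0/\varepsilon\rceil=O(\varepsilon^{-2}\log n)$ queries we have $h\le0$. Then $\sum_{i\text{ live}}(s_i+2)\le F\le1/\varepsilon+t_1$. Finish with **Sticky**. ◀

### 3.2 A Two-Stage Algorithm for Subset Queries

With a fixed query budget, the search is a finite zero-sum game. A pure strategy of the oracle is a target together with a legal answering rule. By the minimax theorem, it suffices to achieve failure probability $Q$ against each *known* distribution over these strategies. Fix such a distribution.

Let $\pi_i$ be the probability that $N=i$, given the algorithm's coins and the answers so far. The vector $\pi$ is a martingale, and $\pi_i>0$ implies that $i$ is live.

If every query split $\pi$ evenly, up to an error well below $\varepsilon$, the target could gain slack only through answers that reveal information. Such a split need not exist. For example, $\pi$ may be uniform on an odd number of indices, far fewer than $1/\varepsilon$. We therefore perturb $\pi$ at random to create *counterweights*, which cancel any small imbalance. Destroying a counterweight will cost the oracle far more than creating it costs us.

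**Parameters.** For a large absolute constant $C_0$, put
$$\Lambda=\Big\lceil C_0\log\frac2{\varepsilon Q}\Big\rceil,\quad \theta=\frac Q{16},\quad K=\Big\lceil\frac{30000\Lambda}{Q}\Big\rceil,\quad \mu=\frac{\theta}{24K\Lambda},\quad m=\frac\mu\Lambda,\quad \zeta_j=2^{j-\Lambda}.$$
We choose $C_0$ so that $\Lambda\ge7$ and $4K\zeta_0\le\min\{m,\varepsilon\theta/2\}$. Let $J$ be the least integer with $K\zeta_J\ge m$. Then $0\le J<\Lambda$, and $K\zeta_j\le2m\le\mu$ for all $j\le J$. Finally, put
$$B=\frac{23\ln n}{\varepsilon\theta},\qquad T_1=\Big\lceil\frac{16B}{\varepsilon\theta Q}\Big\rceil,\qquad T_2=\Big\lceil\frac{4B}{\varepsilon mQ}\Big\rceil .$$

**Weights.** Each index is in the *pool*, *listed* or *discarded*. It also has a multiplier $c_i$. Initially all indices are in the pool, with $c_i=1$. The *weight* $w_i$ is $c_i\pi_i$ for an index in the pool, $m$ for a live listed index, and 0 otherwise.

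**Counterweights.** A counterweight is a set $e$ of pool indices with signs $\tau_i\in\{\pm1\}$ and a level $j\in\{0,\dots,J\}$. Its *value* and *movement* are
$$d_e=\sum_{i\in e}\tau_iw_i,\qquad D_e=\sum_{i\in e}|\pi_i-\pi_i^{e}|,$$
where $\pi^e$ is the posterior at its creation. It is *broken* if $|d_e|<\zeta_j$ or $D_e>K\zeta_j$. Counterweights that exist at the same time are disjoint. A pool index belonging to none of them is *free*.

**Algorithm 1** Algorithm **Balance**.

1. Dissolve every broken counterweight, freeing its indices.
2. Discard every free index with $c_i\notin[1/2,2]$. Then list every free index with $w_i>m$.
3. If the pool has weight less than $\theta$, or $T_1$ queries have been made, go to Step 6.
4. Create counterweights until each level has $4K$ of them.
5. Choose $\chi\in\{\pm1\}^n$ with $|\sum_i\chi_iw_i|\le\varepsilon\theta/2$. Ask whether $\chi_N=1$, update $\pi$, and return to Step 1.
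6. Run **Sticky** on the live listed indices for at most $T_2$ queries, and return the survivor. If there is no unique survivor, return any index.

Step 4 creates a counterweight of level $j$ in one of two ways. Call a free index *tiny* if its weight is less than $\zeta_0$.

- *Plain creation.* If the tiny indices weigh at least $2\zeta_j$ in total, take a set of them with weight in $[2\zeta_j,3\zeta_j]$. Give each the sign $+1$.
- *Random creation.* Otherwise, take a signed set $e$ of free, non-tiny indices with total weight $M_e\in[\mu,2\mu]$ and $|d_e|\le\zeta_0$. Draw a fair sign $\xi$. For each $i\in e$, multiply $c_i$ by $1+3\xi\tau_i\zeta_j/M_e$.

Random creation adds $3\xi\zeta_j$ to the value. In both cases, therefore, a new counterweight has $2\zeta_j\le|d_e|\le4\zeta_j$. Only free indices are perturbed, and $3\zeta_j/M_e\le1/2$. So all multipliers stay in $[1/4,3]$. An unbroken counterweight consequently satisfies
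$$\zeta_j\le|d_e|\le4\zeta_j+3K\zeta_j\le4K\zeta_j. \tag{1}$$

▶ **Lemma 8.** *Steps 4 and 5 can always be carried out.*

**Proof.** A counterweight weighs at most $2\mu+\zeta_0$ just after its creation. While unbroken, it weighs at most $2\mu+\zeta_0+3K\zeta_j\le3\mu$. There are at most $4K\Lambda$ counterweights. So throughout Step 4 the free indices weigh at least $\theta-12K\Lambda\mu=\theta/2\ge3\mu$, and each weighs at most $m$.

If plain creation is unavailable, the non-tiny free indices weigh at least $2\mu$. We assemble $e$ in pieces. While the pieces weigh less than $\mu=\Lambda m$ in total, at least $\Lambda$ of these indices are unused. Take $\Lambda$ of them. Their $2^\Lambda$ subset sums lie in $[0,1/2]$, so two differ by at most $\zeta_0$. The symmetric difference of those two subsets is a nonempty signed piece, with weight at most $\mu$ and value at most $\zeta_0$ in absolute value. Orient it against the running sum. This process yields the required set.

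For Step 5, sign the free and listed indices one at a time, each against the running sum. The resulting imbalance is at most $m\le K\zeta_J$. Then treat the counterweights in the same way, in decreasing order of level, using $\chi=\tau$ or $\chi=-\tau$ on each.

Suppose the imbalance is at most $8K\zeta_j$ before level $j$. By (1), each counterweight of that level reduces it by at least $\zeta_j$ until it is at most $4K\zeta_j$, and it then stays in that range. There are $4K$ counterweights on the level, so this happens. By induction, the final imbalance is at most $4K\zeta_0\le\varepsilon\theta/2$. ◀

### 3.3 Proof of Theorem 3

We first bound the slack that accumulates. Let $\Phi=\sum_iw_i(s_i+2)$, which is nonnegative. Let $t^*$ and $\Phi^*$ be the number of queries and the value of $\Phi$ on reaching Step 6.

▶ **Lemma 9.** $\mathbb E\Phi^*+\frac{\varepsilon\theta}{4}\,\mathbb Et^*\le B$.

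**Proof.** Step 2 only lowers weights of live indices. Step 4 preserves each weight in expectation. When a listed index dies, it has $s_i+2\ge0$, so removing its weight does not increase $\Phi$.

Consider a query with answer $a\in\{\pm1\}$. Let $\pi'$ and $w'$ be the updated vectors, before dead listed indices lose their weight. Conditionally on the past, $\mathbb Ew'=w$, and $s_i$ changes by $a\chi_i-\varepsilon$. Hence
$$\mathbb E\,\Delta\Phi=\mathbb E\Big[a\sum_i\chi_iw_i'\Big]-\varepsilon\sum_iw_i\le3\,\mathbb E\|\pi'-\pi\|_1-\frac{\varepsilon\theta}2\le\frac{9}{\varepsilon\theta}\,\mathbb E\|\pi'-\pi\|_1^2-\frac{\varepsilon\theta}4 .$$

By Pinsker's inequality, $\|\pi'-\pi\|_1^2\le2\,\mathrm{KL}(\pi'\|\pi)$. The expected divergence equals the expected decrease in the entropy of $\pi$. So the divergences sum to at most $\ln n$ in expectation. Initially $\Phi=\sigma+2\le5\ln n$, and summing over the queries proves the lemma. ◀

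The next lemma shows that the perturbations rarely harm the target.

▶ **Lemma 10.** *The target is discarded with probability at most $Q/4$.*

**Proof.** In this proof, $e$ ranges over the randomly created counterweights, and $\zeta_e$ denotes $\zeta_j$ for the level of $e$. Put $V=\mathbb E\sum_e\zeta_e^2/\mu$.

*The cost of creation.* Each sign $\xi$ is independent of the target and the past, so $c_N$ is a martingale. Given the algorithm's view, creating $e$ contributes
$$\sum_{i\in e}\pi_ic_i^2\Big(\frac{3\zeta_e}{M_e}\Big)^2\le2M_e\Big(\frac{3\zeta_e}{M_e}\Big)^2\le\frac{18\zeta_e^2}{\mu}$$
to its expected squared increment. A discarded target ends with $|c_N-1|\ge1/2$. By Chebyshev's inequality,
$$\Pr[N\text{ is discarded}]\le72V. \tag{2}$$

*The cost of breaking.* For the analysis only, reveal $N$ on reaching Step 6 and update $\pi$ once more, keeping the multipliers fixed. This breaks every remaining $e$. Indeed, if $N\notin e$, then its value becomes 0. If $N\in e$, then its movement is at least $1-4\mu>K\zeta_e$, because $\pi^e(e)\le2M_e\le4\mu$.

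Condition on the history just after the creation of $e$, and write $\zeta=\zeta_e$. By symmetry, assume its value is then at least $2\zeta$. Let $\pi^\dagger$ and $D$ be the posterior and the movement when it breaks. Let $E$ be the event $D>K\zeta$.

Until $e$ breaks, its multipliers are constant, so its value is a martingale. Off $E$, the value has fallen by at least $\zeta$. On $E$, it has risen by at most $3D$. Optional stopping gives $\zeta\Pr[\bar E]\le3\,\mathbb E[D\mathbf 1_E]$. Also $\zeta\Pr[E]\le\mathbb E[D\mathbf 1_E]$. Adding these,
$$\mathbb E[D\mathbf 1_E]\ge\zeta/4. \tag{3}$$

Let $\psi(u)=(u+\zeta_0)\ln(1+u/\zeta_0)-u$. On $[0,1]$ we have $\psi\ge0$ and $\psi''(u)=1/(u+\zeta_0)$. Moreover $\psi(0)=0$ and $\psi(1)\le\Lambda$.

Members of $e$ were not tiny, so $\pi_i^e\ge\zeta_0/2$. Put $\Delta_i=\pi_i^\dagger-\pi_i^e$. Taylor's theorem and the Cauchy–Schwarz inequality give
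$$\sum_{i\in e}\big(\psi(\pi_i^\dagger)-\psi(\pi_i^e)-\psi'(\pi_i^e)\Delta_i\big)\ge\sum_{i\in e}\frac{\Delta_i^2}{2(3\pi_i^e+|\Delta_i|)}\ge\frac{D^2}{2(12\mu+D)}\ge\frac{K\zeta}{26\mu}\,D\mathbf 1_E .$$
The last step uses $K\zeta\le\mu$. Since $\mathbb E\Delta_i=0$, inequality (3) yields
$$\mathbb E\sum_{i\in e}\big(\psi(\pi_i^\dagger)-\psi(\pi_i^e)\big)\ge\frac{K\zeta^2}{104\mu}. \tag{4}$$

*Summing.* For each $i$, the process $\psi(\pi_i)$ is a nonnegative submartingale. During each update, $i$ lies in at most one counterweight, and this membership is decided before the update. Thus the expected sum of the increments inside counterweights is at most the expected final value of $\psi(\pi_i)$.

The final posterior is a point mass, so these final values sum to $\psi(1)\le\Lambda$. Summing (4) gives $KV/104\le\Lambda$. By (2), the probability in question is at most $7488\Lambda/K\le Q/4$. ◀

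**Proof of Theorem 3.** Each of the following events has probability at most $Q/4$.

- The target is discarded, by Lemma 10.
- $t^*=T_1$, by Lemma 9 and Markov's inequality.
- $\Phi^*>4B/Q$, for the same reason.
- The first stage ends with pool weight below $\theta$ and the target in the pool. Here $c_i\ge1/4$, so the pool has posterior probability at most $4\theta=Q/4$.

If none occurs, the target is listed, and the live listed indices satisfy $\sum(s_i+2)\le\Phi^*/m\le\varepsilon T_2$. By Lemma 6, **Sticky** returns the target.

Since $m=\Theta(Q^2/\Lambda^3)$, the budget is $T_1+T_2=O(Q^{-4}\varepsilon^{-2}\Lambda^3\log n)$. It does not depend on the oracle's distribution, so the minimax theorem applies. ◀

## 4 Unbounded Search with Linearly Bounded Lies

We find an upper bound on $N$ before the oracle has accumulated much slack. As in [4], the trial bounds grow very quickly.

**Proof of Theorem 5.** Let $n_0=0$ and $n_j=2^{2^j}$ for $j\ge1$. In stage $j$, ask whether $N>n_j$ until one side has no live index. If the right side survives, go to stage $j+1$.

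At the start of stage $j$, the live indices are those above $n_{j-1}$. They share a slack $\sigma_{j-1}$, where $\sigma_0=0$. During the stage each side has a common slack, and the sum of these two slacks falls by $2\varepsilon$ per query. So the stage takes at most $\sigma_{j-1}/\varepsilon+1$ queries.

The losing side ends with slack at least $-(1+\varepsilon)$. Hence $\sigma_j\le2\sigma_{j-1}+1$, and $\sigma_j<2^j=\log n_j$.

The process ends at the first $j$ with $N\le n_j$. There $2^j\le2\log(N+1)$, so it has used $O(\varepsilon^{-1}\log(N+1))$ comparisons. What remains is a bounded search on $[n_j]$ with common initial slack at most $\log n_j$. Section 3 solves it within either of the claimed bounds. ◀

## 5 The Lower Bounds

We choose the target uniformly from $[n]$ and construct a randomized legal oracle that uses only the target and the transcript. By averaging over the algorithm's coins, we may analyse a deterministic algorithm. We let it continue with dummy queries after it has produced its output.

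Even truthful answers force $\max\{1,\log n-1\}\ge\frac12\log n$ queries when $Q<1/2$. This proves both lower bounds when $\varepsilon$ is bounded below by a constant, which in Theorem 2 may depend on $Q$. So assume $\varepsilon\le e^{-46}$, and put
$$t=\Big\lfloor\frac{\ln(\varepsilon^2n)}{23\varepsilon^2}\Big\rfloor .$$
Since $n\ge\varepsilon^{-3}$, we have $t\ge\varepsilon^{-2}$ and $t\ge\ln n/(138\varepsilon^2)$.

For the analysis, the oracle makes *announcements*. The *history* consists of the queries, answers and announcements. The oracle may also *resign*, after which it answers truthfully. Resigning is always legal, and we count it as a success for the algorithm.

### 5.1 The Opening and the Duel

▶ **Lemma 11.** *For every positive integer $k\le1/\varepsilon$, the oracle can answer the first $t$ subset queries as follows. It resigns with probability at most $\varepsilon k$. Otherwise it announces $k$ live indices, each with slack at least $\varepsilon t$, and the target is uniform among them given the history.*

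**Proof.** Let $Z$ be the set of $z\in\{\pm1\}^t$ for which all partial sums of $z_u-\varepsilon$ are nonnegative and the total is at least $\varepsilon t$. We first show that $|Z|\ge2^t/(\varepsilon n)$.

Let $p_0$ be the probability that $\sum z_u\ge2\varepsilon t$ for fair signs. For independent signs of mean $4\varepsilon$, this event has probability at least $3/4$, by Chebyshev's inequality. The divergence of that law from the fair one is at most $16\varepsilon^2t$. Data processing gives $\frac34\ln(1/p_0)\le16\varepsilon^2t+\ln2$. Hence
$$p_0\ge e^{-23\varepsilon^2t}\ge\frac1{\varepsilon^2n}.$$

Next we use a form of the cycle lemma [11]: if real numbers, each at most 1, have sum $S>0$, then at least $S$ of their cyclic shifts have all partial sums positive. To see this, extend the sequence periodically. Call a time *final* if all later partial sums are strictly larger. Final times correspond to good shifts. The partial sums at consecutive final times differ by at most 1, and they rise by $S$ over a period.

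Applying this to $z_u-\varepsilon$ gives $|Z|\ge\varepsilon p_02^t\ge2^t/(\varepsilon n)$.

The oracle draws $z$ uniformly from $Z$ and lies at step $u$ exactly when $z_u=-1$. For an answer sequence $a$, let $A(a)$ be the set of indices whose pattern of agreements with $a$ lies in $Z$. Then
$$\Pr[a,\ N=i]=\frac{\mathbf 1[i\in A(a)]}{n|Z|}.$$
So the target is uniform on $A(a)$, and $\Pr[|A(a)|<k]\le k2^t/(n|Z|)\le\varepsilon k$. If $|A(a)|<k$, the oracle resigns. Otherwise it announces a uniformly random $k$-subset of $A(a)$ containing the target. ◀

▶ **Lemma 12.** *Two live indices of total slack $S$ can both be kept live for any number of further queries up to $(S-4)/(2\varepsilon)$, by answers that do not depend on which is the target.*

**Proof.** Answer in agreement with an index of smaller slack. The total falls by at most $2\varepsilon$ per query. While it is at least 4, the other index has slack at least 2 and survives the answer. ◀

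### 5.2 Proof of Theorem 4

If $Q+\varepsilon>1/6$, apply Lemma 11 with $k=4$. An algorithm making at most $t$ queries succeeds with probability at most $4\varepsilon+1/4<1/2$, which proves the bound.

Otherwise, apply the lemma with $k=\lfloor1/(3(Q+\varepsilon))\rfloor\ge2$. The oracle then shrinks the announced set in rounds.

Suppose the set has $h\ge3$ members, with total slack $S$. Give a member of least slack the weight $1-\varepsilon h$, and give the others weight 1. Answer with the weighted majority. Since $\varepsilon h\le1/2$, the margin is always at least $\varepsilon h$. So the weighted sum of slacks never decreases, and it starts at no less than $(1-\varepsilon)S$.

As soon as some member has slack below 2, remove it and start a new round, resigning if it was the target. The remaining total slack is at least $(1-\varepsilon)S-2$.

Either some round lasts forever, or two members remain with total slack at least $k\varepsilon t/2-2(k-2)$. Lemma 12 then keeps both live for $kt/8$ queries.

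Given the opening, this play is the same for every target that has not been removed. So an algorithm making at most $kt/8$ queries gives the same output for two of the $k$ equally likely targets. It fails with probability at least $(1-\varepsilon k)/k\ge1/(2k)>Q$. ◀

### 5.3 Hiding the Target from Comparisons

The preceding strategy moves the slack of $k$ indices onto two of them, but it usually loses the target on the way. Against comparisons, the oracle can concentrate slack while almost always keeping the target.

A *position* is a history without resignation, together with a nonnegative vector $v$ determined by it, such that:

- the target has conditional distribution $v/|v|$, where $|v|=\sum_iv_i$;
- every $i$ with $v_i>0$ is live and has $s_i\ge v_i$.

The oracle changes $v$ through *lotteries*. Let $q$ be a probability distribution on outcomes $\omega$. Let $v^\omega\ge0$ be vectors with $\sum_\omega q(\omega)v^\omega\le v$ coordinatewise. With target $i$, the oracle announces $\omega$ with probability $q(\omega)v_i^\omega/v_i$, and it resigns with the remaining probability. Then
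$$\Pr[\omega,\ N=i]=q(\omega)\,v_i^\omega/|v|, \tag{5}$$
so the new conditional distribution is proportional to $v^\omega$.

Lowering coordinates of $v$ is a lottery with one outcome. Equation (5) also holds for an adaptive sequence of lotteries separated by answers that depend only on the history, because the ratios telescope. In that case $q$ is the law obtained by drawing each successive outcome from its own distribution.

▶ **Lemma 13.** *Let $0<\gamma\le1/10$, let $k\ge2$ be an integer with $k\le n$ and $\varepsilon k\le\gamma^4$, and let $a\ge k/\gamma$. Consider a position $v$ with at most $k$ nonzero coordinates, each at least $a$. Against comparisons, the oracle can play so that it resigns with probability at most $21\gamma$. Otherwise it reaches a position $v'$ whose support lies in that of $v$ and whose nonzero coordinates are at least $4a$. Moreover,*
$$\mathbb E\frac1{|v'|}\le\frac1{|v|},\qquad \mathbb E\,v'_N\le\mathbb E\,v_N+\frac{4a}{\gamma^2},$$
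*where $1/|v'|$ and $v'_N$ count as 0 after a resignation.*

**Proof.** Pad the support with indices of weight 0 to exactly $k$ indices, and relabel them $1,\dots,k$ in increasing order. Put
$$b=\lfloor\gamma a/k\rfloor\ge\frac{\gamma a}{2k},\qquad M=\big\lceil(a/(\gamma b))^2\big\rceil .$$
Then $2bk\le2\gamma a$ and $\varepsilon bM\le4\varepsilon ka/\gamma^3\le4\gamma a$.

The oracle plays $M$ blocks of $b$ queries and keeps a *pointer* $p\in[k]$, initially 1. It first lowers every nonzero coordinate of $v$ by $6\gamma a$. After $h$ blocks, it maintains
$$s_i\ \ge\ v_i+2b\,|i-p|+\varepsilon b(M-h)\qquad\text{whenever }v_i>0. \tag{6}$$
This holds for $h=0$.

*One block.* Set every coordinate below $3b$ to zero. Then answer $b$ queries as if $p$ were the target. By (6), all indices in the support stay live.

A comparison puts all indices left of $p$, or all indices right of $p$, on the same side as $p$. This is the only property of comparisons that we use. Classify each query as *left* or *right* accordingly, breaking ties by a fixed rule. When $p=1$, classify all queries as left. When $p=k$, classify all as right.

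Let $\rho$ be the fraction of right queries. Over the block, $s_i$ grows by at least $g_i-\varepsilon b$, where
$$g_i=(2\rho-1)b\quad(i>p),\qquad g_i=(1-2\rho)b\quad(i<p),\qquad g_p=b .$$

Now hold a lottery for the next pointer $p'$. Under $q$, it equals $p-1$, $p$ or $p+1$ with probabilities $\rho/2$, $1/2$ and $(1-\rho)/2$. In particular, $p'\in[k]$. Add to each nonzero $v_i$ the amount
$$X_i=g_i-2b\big(|i-p'|-|i-p|\big).$$
In each of the three cases, direct calculation gives
$$\mathbb E_qX_i=0,\qquad |X_i|\le3b,\qquad \mathbb E_qX_i^2=2b^2-g_i^2\in[b^2,2b^2].$$
So this is a valid lottery, and it preserves (6).

After the last block, set every coordinate below $4a$ to zero. The result is $v'$.

*The loss.* From here on, $v$ denotes the original vector. Fix $i$ in its support. Let $Y$ start at $v_i-6\gamma a$, follow the increments $X_i$, and stop on falling below $3b$. Under $q$, this is a nonnegative martingale, and $v_i'=Y_M\mathbf 1[Y_M\ge4a]$.

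Put $y=b\sqrt M\ge a/\gamma$. We claim that $Y$ is still unstopped at time $M$ with probability at most $3v_i/y$. We may assume $Y_0<y$. The probability of ever reaching $y$ is at most $v_i/y$. Let $\nu$ be the exit time from $[3b,y)$, capped at $M$. Then
$$b^2\,\mathbb E_q\nu\le\mathbb E_qY_\nu^2\le(y+3b)\,\mathbb E_qY_\nu\le2yv_i .$$
Hence $q(\nu=M)\le2v_i/y$, and the claim follows.

Consequently,
$$\mathbb E_qv_i'\ge v_i-6\gamma a-3b-4a\cdot\frac{3v_i}{y}\ge(1-21\gamma)v_i .$$
By (5), the oracle resigns with probability at most $21\gamma$.

*The two expectations.* By (5), outcome $\omega$ occurs with probability $q(\omega)|v^\omega|/|v|$. This gives $\mathbb E(1/|v'|)\le1/|v|$. Finally,
$$\mathbb E[v_N'\mid N=i]=\frac{\mathbb E_q[(v_i')^2]}{v_i}\le\frac{v_i^2+2b^2M}{v_i}\le v_i+\frac{4a}{\gamma^2}.\qquad◀$$

### 5.4 Proof of Theorem 2

The upper bound is Lemma 7. For the lower bound, put $\gamma=(1/2-Q)/300$. We may assume $\varepsilon\le\gamma^8/2$.

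Let $k_0$ be the largest power of two not exceeding $\gamma^4/\varepsilon$. Let $J\ge0$ be the largest integer with $4^J\le\gamma^4k_0$. For $0\le j\le J$, put
$$k_j=2^{-j}k_0,\qquad a_j=4^j\varepsilon t,\qquad \gamma_j=\gamma\,2^{-\min\{j,\,J-j\}/4}.$$
Each $k_j$ is a power of two and at least 2. Also $\varepsilon k_j\le\gamma_j^4$ and $a_j\ge k_j/\gamma_j$.

**The strategy.** Apply Lemma 11 with $k=k_0$. This gives a position with $k_0$ coordinates equal to $a_0$. For $j=0,\dots,J-1$, do the following.

1. Apply Lemma 13 with $(\gamma_j,k_j,a_j)$.
2. If the support now has more than $k_{j+1}$ indices, divide it into two halves whose sizes differ by at most one. Announce the half containing the target, and restrict $v$ to it.

The result is a position with at most $k_{j+1}$ nonzero coordinates, each at least $a_{j+1}$. The total probability of resigning is at most
$$\varepsilon k_0+21\sum_j\gamma_j\le271\gamma .$$

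**No index dominates.** Let $v$ be the final vector, with the same convention after a resignation as in Lemma 13. If the support is halved in iteration $j$, then afterwards $|v|\ge k_{j+1}a_{j+1}/2=2^jk_0a_0$. Together with Lemma 13, this gives
$$\mathbb E\frac1{|v|}\le\frac1{k_0a_0}\Big(1+\sum_{j\ge0}2^{-j}\Big)=\frac3{k_0a_0}.$$
Halving does not change $v_N$, so
$$\mathbb E\,v_N\le a_0+\sum_{j<J}\frac{4a_j}{\gamma_j^2}\le a_0+\frac{4a_J}{\gamma^2}\sum_{i\ge1}2^{-3i/2}\le\frac{4a_J}{\gamma^2}.$$
Apply Markov's inequality to $\sqrt{v_N/|v|}$, followed by the Cauchy–Schwarz inequality:
$$\Pr\big[\text{no resignation and }v_N>|v|/2\big]\le\sqrt{2\cdot\frac{4a_J}{\gamma^2}\cdot\frac3{k_0a_0}}\le5\gamma .$$
If some coordinate exceeds $|v|/2$, that index is the target with conditional probability above $1/2$. Such a coordinate therefore exists with probability at most $10\gamma$. In that case, the oracle resigns.

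**The duel.** Otherwise, $v/|v|$ is a mixture of uniform distributions on pairs of distinct indices. To see this, lay the probabilities out as arcs of a circle of length 1 and match antipodal points. The oracle picks a uniform point in the target's arc. It announces the unordered pair of indices owning that point and its antipode. Given the history, each of the two is the target with probability $1/2$.

Both have slack at least
$$a_J\ge\gamma^4k_0\,\varepsilon t/4\ge\gamma^8t/8 .$$
By Lemma 12, the oracle can answer identically for both during the next $(a_J-2)/\varepsilon\ge\gamma^8t/(16\varepsilon)$ queries.

An algorithm making at most $\gamma^8t/(16\varepsilon)$ comparisons thus succeeds with probability at most $1/2+281\gamma<1-Q$. Since $t\ge\ln n/(138\varepsilon^2)$, the theorem follows. ◀

## 6 Conclusion

For linearly bounded lies and any fixed failure probability $0<Q<1/2$, we have determined the exponent of $1/\varepsilon$ in the cost of search on large domains. It is 3 for binary comparisons and 2 for subset queries, in both the bounded and the unbounded setting.

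Some questions remain for subset queries. We do not know whether a factor growing with $\log(1/\varepsilon)$ is necessary. Our bounds on the dependence on $Q$ range from $Q^{-1}$ to $Q^{-4}$. Our use of the minimax theorem also gives no efficient algorithm. Finally, it would be interesting to know which of the two exponents, if either, governs interval queries of the form $i\le N\le j$.
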